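# Hidden Saddles: How Deep Must a Tree Be for Trust-region Boosting to See Negative Curvature?

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region boosting bounds the values of each new tree, and can therefore work with an indefinite Hessian. However, a tree reads the Hessian only through its sums over leaves, and these may all be positive at a saddle point. This study asks how deep one tree must be to detect negative curvature along a bounded ensemble of depth-$d$ trees. For $d=1$, constant depth is enough. For every $d\ge2$, with $n$ samples and $m$ binary features, the critical depth is $\min\{\log n,\ m^{1-1/d}\}$, up to constants and a factor $\log^{1/d}m$ in the second term. The lower bound holds for the usual smooth nonconvex robust losses. Every nonzero tree below that depth increases the loss, whatever its leaf values, while a bounded ensemble of depth-$d$ trees decreases it by a constant. The proof also gives nearly optimal lower bounds for approximating squares of bounded low-degree polynomials by conical juntas.

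## 1 Introduction

Gradient boosting minimizes an empirical loss by adding one weak learner at a time (Friedman, 2001). Its Newton variants need positive second derivatives (Chen & Guestrin, 2016). TRBoost (Luo, Wei, Man, & Xu, 2022) removes this requirement by bounding the values of the new learner, so that the quadratic model has a minimizer for either sign of the curvature.

In numerical optimization, trust regions bring a second benefit. An exact solution of the subproblem follows negative curvature, so the method does not stop at a strict saddle (Moré & Sorensen, 1983). It is natural to ask whether this survives when the step must be a tree. At first order nothing is lost, since a gradient orthogonal to all trees is orthogonal to their sums. At second order, overlapping leaves of different trees interact. A deeper tree sees some of these interactions, and the question is how much depth is needed.

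This paper answers that question. Our contributions are the following.

- We construct saddles that no tree of depth $k$ can improve, although a bounded ensemble of depth-$d$ trees can. The negative curvature stays of constant size up to $k\approx m^{1-1/d}/\log^{1/d}m$, and $2^{O(k)}$ samples suffice. This is the main result.
- We show that the construction is optimal in $n$, and optimal in $m$ up to the logarithm.
- We deduce the same lower bound for approximate conical juntas, a model stronger than randomized decision trees. For bounded polynomials of constant degree and constant error, the best earlier bound that we know in this model is $\Omega(m^{1/4})$.

## 2 Backgrounds

### 2.1 Gradient Boosting and Related Work

Given samples $(x_i,y_i)$ with $x_i\in\{-1,1\}^m$, boosting minimizes
$$\mathcal L(F)=\frac1n\sum_{i=1}^n l(y_i,F(x_i)).$$
Zozoulenko et al. (2026) prove global rates for regularized Newton boosting with convex losses. Chowdhary, Newman, and Verma (2026) study the convergence of a trust-region booster to stationary points. Our question concerns the nature of such points when the learners are trees. Coordinate methods are classically known to stop at saddles, but trees offer exponentially many directions.

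Positivity on leaves is the Sherali–Adams condition, and positivity on squares is the sum-of-squares condition. The familiar gaps between the two (e.g., Charikar, Makarychev, & Makarychev, 2009) normalize a signed measure by its total mass. With bounded second derivatives, the gap must instead be large relative to the total variation. This is dual to uniform approximation by *conical $k$-juntas*, the nonnegative combinations of conjunctions of at most $k$ literals (Göös et al., 2016).

### 2.2 Trust-region Subproblem

Let $g_i$ and $b_i$ be the first and second derivatives of $l(y_i,\cdot)$ at the current prediction. TRBoost minimizes the model
$$\frac1n\sum_{i=1}^n\Big(g_if(x_i)+\frac12b_if(x_i)^2\Big)$$
over trees $f$ with bounded leaf values. A *cell of depth $k$* is a subset of the cube obtained by fixing $k$ features. On a leaf $R$, the subproblem is
$$\min_{|s|\le r}\ G_Rs+\tfrac12B_Rs^2,\qquad G_R=\sum_{x_i\in R}g_i,\quad B_R=\sum_{x_i\in R}b_i .$$
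Hence no tree of depth at most $k$ predicts a decrease exactly when
$$G_R=0\ \text{ and }\ B_R\ge0\quad\text{for every cell $R$ of depth at most $k$.}\tag{1}$$
The damped leaf values $-G_R/(B_R+\mu)$ of TRBoost then vanish as well.

## 3 Hidden Saddles

We first define the critical depth and state the results for boosting. We then state the fact about measures that lies behind them.

### 3.1 General Formulation

**Ensembles.** Let $\mathcal E_d$ be the set of finite sums of trees of depth at most $d$. These are the multilinear polynomials of degree at most $d$. The norm $\|\varphi\|_\infty$ is taken over the whole cube, because a tree with bounded leaves is bounded everywhere.

A bound on the sample alone would make the question trivial. Put $g=0$, with $b=-1$ at one point and $b=2/m$ at each of its neighbors. Then (1) holds for $k\le m/2$. The affine function that equals $1$ at the point and $0$ at the neighbors has negative curvature, but it reaches $1-m$ elsewhere.

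**Definition 1.** An iterate is *$k$-stalled* if (1) holds. Its *saddle margin* is
$$\Delta_d=\max_{\varphi\in\mathcal E_d,\ \|\varphi\|_\infty\le1}\ \frac{-\sum_ib_i\varphi(x_i)^2}{\sum_i|b_i|},$$
with $\Delta_d=0$ if $b=0$. The *critical depth* $K_d(n,m,\varepsilon)$ is the largest $k$ for which some problem with at most $n$ samples and $m$ features has a $k$-stalled iterate with $\Delta_d\ge\varepsilon$.

**Theorem 1 (Critical depth).** *Fix $d\ge2$ and a sufficiently small $\varepsilon>0$. There are $c,C>0$ such that, for all large $n$ and $m$,*
$$c\min\Big\{\log n,\ \frac{m^{1-1/d}}{\log^{1/d}m}\Big\}\le K_d(n,m,\varepsilon)\le C\min\big\{\log n,\ m^{1-1/d}\big\}.$$
*For $d=1$, small $\varepsilon$, and $n,m$ large in terms of $\varepsilon$, we have $K_1=\Theta(1/\varepsilon)$.*

**Losses.** Call $l(y,F)=\psi(y-F)$ *robust* if $\psi$ is even, $C^2$ and nondecreasing on $[0,\infty)$, with $\psi(0)=0<\psi''(0)$ and $\psi''(y_0)<0$ for some $y_0$. The Cauchy, Welsch and Tukey losses are examples. For $1\le k\le m$, put
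$$\Gamma_1=\frac1k,\qquad \Gamma_d=\min\Big\{1,\ \frac{m^{d-1}}{k^d\log(em/k)}\Big\}\quad(d\ge2).$$
Since $\log(ex)\le x$, we always have $\Gamma_d\ge1/k$.

**Theorem 2 (Hidden saddles).** *For every robust loss and every $d\ge1$ there are $c,C,r_0>0$ such that, whenever $1\le k\le cm$, some dataset with $n\le C2^km$ has both of the following properties.*

*(a) $\mathcal L(f)>\mathcal L(0)$ for every nonzero tree $f$ of depth at most $k$.*

*(b) Some $\varphi\in\mathcal E_d$ with $\|\varphi\|_\infty\le1$ satisfies $\mathcal L(r\varphi)\le\mathcal L(0)-c\,\Gamma_d\,r^2$ for all $|r|\le r_0$.*

By (a), zero is the best constant prediction. A booster that starts there and accepts only trees that reduce the loss never moves, whatever its radius or splitting rule.

**Theorem 3 (Converse).** *For $k\ge1$, every $k$-stalled iterate satisfies*
$$\Delta_d\le\min\Big\{\frac{41d^2\log n}{k},\ C_d\,\frac{m^{d-1}}{k^d}\Big\}.$$

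### 3.2 Domination on Cells

Let $u$ be the uniform probability measure on the cube. For a measure $q$, write $q(f)=\sum_\sigma q(\sigma)f(\sigma)$.

**Theorem 4 (Cells versus squares).** *For $d\ge1$ and $0<\theta<1$ there is $c>0$ such that the following holds whenever $1\le k\le cm$. There are a nonnegative measure $q$ of mass at most $4/\theta$ and a function $\varphi\in\mathcal E_d$ with $\|\varphi\|_\infty\le1$ such that*
$$q(R)\ge u(R)\quad\text{for every cell $R$ of depth at most $k$,}$$
$$q(\varphi^2)\le8\theta\,u(\varphi^2),\qquad u(\varphi^2)\ge c\,\Gamma_d .$$

**Corollary 1.** *With $\varphi$ chosen for $\theta=1/16$, every conical $k$-junta $J$ has $\|J-\varphi^2\|_\infty\ge c\,\Gamma_d/130$.*

*Proof.* If the distance is $\eta$, then $u(\varphi^2)-\eta\le u(J)\le q(J)\le u(\varphi^2)/2+64\eta$. ∎

**Comparison with Earlier Bounds.**

1. **Conical juntas.** Aaronson (2010) shows that signs of correlated Gaussians match $u$ on cells up to a factor $1+O(k^2/\sqrt m)$, while a bounded quadratic tells the two measures apart. This reaches depth of order $m^{1/4}$. Chen (2016) develops the method and introduces one-sided domination on cells. Corollary 1 reaches $m^{1-1/d}/\log^{1/d}m$ at constant error.
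2. **Randomized trees.** The expected squared output of a randomized tree is a conical junta. Hence estimating $\varphi$ to small constant error can require $\Omega(m^{1-1/d}/\log^{1/d}m)$ queries. Bansal and Sinha (2021) prove $\Omega((m/\log m)^{1-1/d})$, and Sherstov, Storozhenko, and Wu (2021) obtain the same exponent. Our bound holds in a stronger model and is larger for $d\ge3$. Their polynomials have fast quantum algorithms, which we do not claim for ours.
3. **Method.** Those two proofs bound the Fourier growth of trees, which controls an average over leaves. Stalling requires an inequality on every leaf. We obtain it from two oppositely tilted measures, by bounding the geometric mean of their masses on each cell.

## 4 Theoretical Analysis

We prove Theorem 4 first for stumps, where the mechanism is visible, and then for deeper trees. Theorems 2, 3 and 1 follow. The supporting lemmas are in Appendix A.

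### 4.1 Construction of the Saddles

#### 4.1.1 Stump Example

Let $d=1$, $k\le\theta^2m$ and $t=(2k)^{-1/2}$. Let $p_\pm$ be the product measures with coordinate means $\pm t$, and put
$$q=\theta p_++\theta^{-1}p_-.\tag{2}$$
A cell of depth $k$ has $p_+(R)p_-(R)=4^{-k}(1-t^2)^k\ge4^{-k}/2$. Therefore $q(R)\ge2\sqrt{p_+(R)p_-(R)}\ge u(R)$. Shallower cells are disjoint unions of such cells.

Let $\bar\sigma$ be the average coordinate and put $\varphi=(\bar\sigma+t)/2$. Then $4u(\varphi^2)\ge t^2$, while $4q(\varphi^2)\le4\theta t^2+2/(\theta m)\le8\theta t^2$. ∎

#### 4.1.2 Tree Model Case

Let $d\ge2$. We keep (2), but tilt the $d$-th cumulant instead of the mean. The tilt is a truncated Wick exponential, that is, an Edgeworth series.

**Parameters.** Let $Q(z)=\sum_{|S|=d}a_Sz_S$ and $C_0$ come from Lemma 3, where $z_S=\prod_{l\in S}z_l$. Let $\delta=10^{-3}$ and $A_0$ come from Lemma 4. Choose $A\ge\max\{A_0,\sqrt d\}$ with $2e^{-A^2/8}\le\theta/100$, and set $\rho_j=A\sqrt j$. Choose $c_1\in(0,1]$ with $\sqrt{c_1}\,C_0(9A)^d\le\delta$. Define
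$$P=\lambda Q,\qquad\lambda=(c_1\Gamma_d\,m^{1-d})^{1/2}.$$
With $|z|$ the Euclidean norm on $\mathbb C^m$, Lemma 3(a) gives
$$|P(z)|\le\delta m\big(|z|/(9\rho_m)\big)^d\quad\text{for all }z,\tag{3}$$
$$|P(z)|\le\delta\rho_k\quad\text{if $|z|\le9\rho_k$ and $z$ has at most $k$ nonzero entries.}\tag{4}$$
The constant $c$ is chosen last, so $m/k$ and $m$ are as large as we need. Implied constants depend only on $d$ and $\theta$.

**Step 1: Two signed measures.** Let $Z=X+\mathrm i\xi$, where $X$ and $\xi$ are independent standard Gaussian vectors in $\mathbb R^m$. With $e_m(w)=\sum_{a=0}^mw^a/a!$, define
$$w_\pm(\sigma)=\mathbb E\big[e_m(\pm P(Z))\,\mathbf 1\{\operatorname{sgn}X=\sigma\}\big].$$
These numbers are real, by the symmetry $\xi\mapsto-\xi$. Write $Z_K$ for $Z$ with the entries outside $K$ set to zero. Since $\mathbb EZ_l^a=0$ for $a\ge1$, every function $f$ of the coordinates in $K$ satisfies
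$$w_\pm(f)=\mathbb E\big[e_m(\pm P(Z_K))\,f(\operatorname{sgn}X)\big].\tag{5}$$
In particular, $w_\pm$ has total mass one.

We next check that $|e_m(\pm P(z))|\le e^{|z|^2/8}$ everywhere. Put $t=|z|/(9\rho_m)$. If $t\le1$, then (3) gives $|P(z)|\le\delta mt^2\le|z|^2/8$. If $t\ge1$, it gives
$$|e_m(\pm P(z))|\le t^{dm}e^{\delta m}\le e^{(d+1)mt^2}\le e^{|z|^2/8}.$$

Let $|K|=j\in\{k,m\}$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^K$. For a cell $R$ that fixes $K$, let $O_R\subset\mathbb R^K$ be the corresponding orthant intersected with the ball of radius $\rho_j$. Set
$$I_K(x,s)=\int_{|\xi|\le\rho_j}e^{sP(x+\mathrm i\xi)}\,d\gamma(\xi),\qquad\alpha_\pm(R)=\int_{O_R}I_K(x,\pm1)\,d\gamma(x).$$
The event that $|X_K|$ or $|\xi_K|$ exceeds $\rho_j$ contributes to $\mathbb E|e_m(\pm P(Z_K))|$ at most
$$e^{-\rho_j^2/8}\,\mathbb Ee^{|Z_K|^2/4}=2^je^{-\rho_j^2/8}\le\theta\,100^{-j}.$$
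Its probability obeys the same bound. Off this event $|P(Z_K)|\le\delta m$, so replacing $e_m$ by the exponential costs at most $2(e\delta)^{m+1}\le\theta\,100^{-m}$. Summing over the $2^j$ cells that fix $K$, we get
$$\sum_R|w_\pm(R)-\alpha_\pm(R)|\le2\theta\,100^{-j}.\tag{6}$$

**Step 2: Positivity.** Take $j=m$, $|x|\le\rho_m$ and $s\in[-1,1]$. By (3), Lemma 4 applies to $V(\zeta)=sP(x+\mathrm i\zeta)$, so $I_K(x,s)\ne0$. This function of $s$ is real, continuous and positive at zero. Hence $\alpha_\pm>0$ at every point of the cube.

By (6), the negative part of $w_\pm$ has mass at most $2\cdot100^{-m}$. Let $p_\pm$ be the positive part of $w_\pm$, and define $q$ by (2). Its mass is at most $4/\theta$.

**Step 3: The geometric mean on a cell.** Take $j=k$, $\rho=\rho_k$ and $|x|\le\rho$. By (4), Lemma 4 now applies for every *complex* $s$ with $|s|\le\rho$. On this disc we may therefore write
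$$\Lambda(s)=\log\frac{I_K(x,s)}{I_K(x,0)}=\sum_{a\ge1}\Lambda_as^a,$$
and $\Lambda$ is real for real $s$. Also $\operatorname{Re}\Lambda\le\delta\rho^2$ by (4). Carathéodory's coefficient inequality gives $|\Lambda_a|\le2\delta\rho^{2-a}$. The linear term can be large, but it cancels between the two signs:
$$|\Lambda(1)+\Lambda(-1)|\le\frac{4\delta}{1-\rho^{-2}}\le5\delta .$$
We have $I_K(x,0)\ge0.99$ and $\gamma(O_R)\ge0.99\cdot2^{-k}$. By Cauchy–Schwarz,
$$\sqrt{\alpha_+(R)\alpha_-(R)}\ge\int_{O_R}\sqrt{I_K(x,1)I_K(x,-1)}\,d\gamma\ge0.97\cdot2^{-k}.$$
Now $p_\pm\ge w_\pm$, so (6) and the arithmetic–geometric mean inequality yield
$$q(R)\ge1.94\cdot2^{-k}-4\cdot100^{-k}\ge u(R).$$

**Step 4: The square.** For $0<|U|\le2d$, Gaussian moments give $\mathbb E|Q(Z_U)|^a/a!\le(Ca^{d/2-1})^a$. For $1\le a\le m$ we have $C\lambda a^{d/2-1}\le Cm^{-1/2}\le1/2$. So in (5) with $f=\sigma_U$, the terms of order $a\ge a_0$ sum to $O(\lambda^{a_0})$, for $a_0=2,3$.

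A monomial in $Z_U$ contributes only if it contains every variable of $U$. Put $\kappa=\mathbb E[Z_1\operatorname{sgn}X_1]=\sqrt{2/\pi}$, and let $c_U$ be as in Lemma 3. Then
$$w_\pm(\sigma_U)=\begin{cases}\pm\lambda\kappa^da_U+O(\lambda^2),&|U|=d,\\ \frac12\lambda^2\kappa^{2d}c_U+O(\lambda^3),&|U|=2d,\\ O(\lambda^2),&\text{otherwise.}\end{cases}$$
With $N=\binom md$ and $\tau=\lambda\kappa^dN$, it follows that $w_\pm(Q)=\pm\tau(1+O(\lambda))$.

Next expand $Q^2=\sum_{S,T}a_Sa_T\sigma_{S\triangle T}$.

- Disjoint pairs contribute at most $(1+\theta^2)\tau^2+O(\lambda^3m^{2d})$, by Lemma 3(b).
- Equal pairs contribute $N$.
- There are $O(m^{2d-1})$ other pairs, of which $O(m^{3d/2})$ have $|S\triangle T|=d$. They contribute $O(\lambda^2m^{2d-1}+\lambda m^{3d/2})$.

Since $\lambda\le m^{-1/2}$ and $\lambda^2m^d=c_1\Gamma_dm\ge c_1m/k$, we obtain
$$w_\pm(Q^2)\le\Big(1+\theta^2+O\big(\sqrt{k/m}\big)\Big)\tau^2.$$
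Moreover, $\|Q+\tau\|_\infty^2=O(m^{d+1})$ and $\tau^2\asymp\Gamma_dm^{d+1}\ge m^d$. Passing from $w_\pm$ to $p_\pm$ thus changes the integral of $(Q+\tau)^2$ by $O(m100^{-m})\tau^2$. For $c$ small enough,
$$p_-\big((Q+\tau)^2\big)\le2\theta^2\tau^2,\qquad p_+\big((Q+\tau)^2\big)\le6\tau^2.$$
Hence $q((Q+\tau)^2)\le8\theta\tau^2$, whereas $u((Q+\tau)^2)\ge\tau^2$. Taking $\varphi=(Q+\tau)/\|Q+\tau\|_\infty$ proves Theorem 4. ∎

#### 4.1.3 From Measures to Datasets

*Proof of Theorem 2.* An *inlier* at $\sigma$ is the sample $(\sigma,0)$. An *outlier pair* consists of $(\sigma,y_0)$ and $(\sigma,-y_0)$. Moving the prediction from $0$ to $s$ changes their losses by $\psi(s)$ and by
$$\omega(s)=\psi(y_0-s)+\psi(y_0+s)-2\psi(y_0),$$
respectively. Put $a=\psi''(0)$ and $a'=-\psi''(y_0)$. There is $r_0>0$ such that $\psi(s)\le as^2$ and $\omega(s)\le-a's^2/2$ for $|s|\le r_0$.

The function $\psi$ is at least a positive multiple of $\min\{s^2,1\}$, while $\omega$ is bounded below and is $O(s^2)$ near zero. So $\omega\ge-M\psi$ on $\mathbb R$ for some $M\ge1$.

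Apply Theorem 4 with $\theta=\min\{1/2,\ a'/(2048Ma)\}$. Let $L=C_12^km$ with $C_1$ large. At each $\sigma$, place independent Poisson numbers of inliers and of pairs, with means $8MLq(\sigma)$ and $Lu(\sigma)$. Consider three events.

1. Every cell of depth at most $k$ holds at least $4MLu(R)$ inliers and at most $2Lu(R)$ pairs. By Chernoff's bound, this fails with probability at most $2\cdot3^me^{-C_1m/3}$.
2. $\sum_{\rm pairs}\varphi^2\ge Lu(\varphi^2)/2$. By Chebyshev's inequality, this fails with probability at most $4/(Lu(\varphi^2))=O(1/C_1)$.
3. $\sum_{\rm inliers}\varphi^2\le256ML\theta\,u(\varphi^2)$ and $n\le4\,\mathbb En=O(L)$. By Markov's inequality, this fails with probability at most $1/2$.

Fix an outcome in which all three hold. A leaf $R$ with value $s\neq0$ increases $n\mathcal L$ by at least $2MLu(R)\psi(s)>0$, which proves (a). For $|r|\le r_0$,
$$n\big(\mathcal L(r\varphi)-\mathcal L(0)\big)\le r^2Lu(\varphi^2)\Big(256M\theta a-\frac{a'}4\Big)\le-\frac{a'}8\,r^2Lu(\varphi^2).$$
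This proves (b). ∎

### 4.2 Discussions on Depth

#### 4.2.1 Curvature That Trees Must See

*Proof of Theorem 3.* By (1), every tree $f$ of depth at most $k$ has $\sum_ib_if(x_i)^2\ge0$. We may assume $b\ne0$ and $k<\min\{n,m\}$, since otherwise $\Delta_d=0$. Fix $\varphi\in\mathcal E_d$ with $\|\varphi\|_\infty\le1$.

The first bound uses a halving argument in the manner of Littlestone (1988). Weight the samples by $\nu_i=|b_i|/\sum_l|b_l|$, and put $\beta=\log(nk)/k\le2\log n/k$. The claim is trivial if $\beta\ge1/2$. Otherwise, split a node of depth below $k$ whenever some feature takes each value with conditional probability at least $\beta$.

The leaves of depth $k$ have total mass at most $n(1-\beta)^k\le1/k$, and we give them the value $0$. On every other leaf, let $f$ equal $\varphi$ at the coordinatewise majority point. Lemma 1 gives
$$\mathbb E_\nu|f^2-\varphi^2|\le2\pi^2d^2\beta+\frac1k\le\frac{41d^2\log n}k,$$
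which proves the first bound.

The second bound is trivial for $k<d^3$. Otherwise take the random tree $f$ of Lemma 5 with $j=\lfloor k/d^3\rfloor$. Then
$$0\le\mathbb E\sum_ib_if(x_i)^2\le\sum_ib_i\varphi(x_i)^2+C_d\frac{m^{d-1}}{k^d}\sum_i|b_i|.\qquad∎$$

#### 4.2.2 The Critical Depth

*Proof of Theorem 1.* Theorem 3 gives the upper bounds. For the lower bounds, use Theorem 2 with the Cauchy loss. Part (a) shows that $F=0$ is $k$-stalled. Part (b), as $r\to0$, shows that $\Delta_d\ge c'\Gamma_d$, because the $b_i$ are bounded.

For $d=1$, take $k=\lfloor c'/\varepsilon\rfloor$. For $d\ge2$, take
$$k=\Big\lfloor\min\big\{\log n,\ (m^{d-1}/\log m)^{1/d}\big\}\Big\rfloor.$$
Use only $m'=\min\{m,k^3\}$ features, and keep the others constant. For large $n$ and $m$ we have $k\le cm'$ and $C2^km'\le n$, and $\Gamma_d$ computed with $m'$ equals $1$. ∎

## 5 Conclusions and Future Work

A trust region makes the boosting step well defined for a nonconvex loss, but it does not let shallow trees find the negative curvature of their own ensembles. Constant depth suffices for ensembles of stumps. Already for ensembles of depth-two trees, the required depth is of order $\log n$ once there are about $\log^2n\,\log\log n$ features.

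Three questions remain. The factor $\log^{1/d}m$ between our bounds is unresolved. Theorem 3 provides a useful tree, but does not say that greedy splitting finds it. Finally, our datasets are worst-case constructions and their stalled points are exact saddles. It would be useful to know how quickly perturbed or fully corrective boosting leaves them.

## Appendix A Related Theory

### A.1 Existing Theoretical Results

The first lemma is a real-valued form of the fractional block sensitivity bound of Anshu, Ben-David, and Kundu (2021). We repeat their argument in this form.

**Lemma 1 (Sensitivity).** *Let $\varphi\in\mathcal E_d$ with $\|\varphi\|_\infty\le1$, and fix a point $x^*$ of the cube. If a random point $x$ has $\Pr(x_j\ne x^*_j)<\beta$ for every $j$, then $\mathbb E|\varphi(x)-\varphi(x^*)|\le\pi^2d^2\beta$.*

*Proof.* By continuity, assume that $x$ is uniform on a list $x^1,\dots,x^M$, with $M$ as large as we like. Let $D=\lceil\frac\pi2\sqrt{\beta M}\rceil$, and let $T_D$ be the Chebyshev polynomial. Then $h(w)=T_D(1-w(1-\cos\frac\pi D))$ satisfies $h(0)=1$, $h(1)=-1$, and $|h|\le1$ on $[0,\beta M]$.

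Substitute $x_j^*\,h\big(\sum_{l:x^l_j\ne x_j^*}y_l\big)$ for the $j$-th variable of $\varphi$. The resulting polynomial $\Phi(y)$ has degree at most $dD$ and is bounded by $1$ on $\{0,1\}^M$. It equals $\varphi(x^*)$ at zero and $\varphi(x^l)$ at the $l$-th unit vector.

Let the $y_l$ be independent Bernoulli$(t)$ variables for $l$ in a set $J$, and zero elsewhere. Markov's polynomial inequality for $t\mapsto\mathbb E\Phi(y)$ at $t=0$ gives
$$\Big|\sum_{l\in J}\big(\varphi(x^l)-\varphi(x^*)\big)\Big|\le2d^2D^2.$$
Apply this to the positive and to the negative differences, divide by $M$, and let $M\to\infty$. ∎

**Lemma 2 (Littlewood's mixed inequality; see Blei, 2001).** *If a real $s$-linear form $T$ is bounded by $1$ on sign vectors, then*
$$\sum_{i_1}\Big(\sum_{i_2,\dots,i_s}T_{i_1\dots i_s}^2\Big)^{1/2}\le2^{(s-1)/2}.$$

The next lemma is a standard net estimate with one added moment condition.

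**Lemma 3 (Random signs).** *For $d\ge2$ and $0<\theta<1$ there is $C_0$ such that, for $m\ge d$ and $1\le k\le m$, some $Q=\sum_{|S|=d}a_Sz_S$ with $a_S=\pm1$ has the following properties.*

*(a) For $j\in\{k,m\}$ and every $z\in\mathbb C^m$ with at most $j$ nonzero entries, $|Q(z)|\le C_0\sqrt{j\log(em/j)}\,|z|^d$.*

*(b) $\sum_{|U|=2d}c_U^2\le2(1+\theta^2)\binom md^2$, where $c_U=\sum a_Sa_T$ runs over ordered partitions of $U$ into two $d$-sets.*

*Proof.* Choose the signs independently and uniformly. The sum in (b) has mean at most $2\binom md^2$, so (b) holds with probability at least $\theta^2/2$.

At fixed real unit vectors, the symmetric $d$-linear form of $Q$ is a Rademacher sum of variance at most $1$. Its modulus exceeds $t$ with probability at most $2e^{-t^2/2}$. Take a $1/(2d)$-net of the unit sphere on each set of $j$ coordinates. This gives at most $(em/j)^j(1+4d)^{dj}$ tuples, and the norm of the form on each set is at most twice its maximum on the net.

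With $t=C\sqrt{j\log(em/j)}$, the failure probability is below $\theta^2/8$ for each of the two values of $j$. Passing to complex vectors costs a factor $2^d$. ∎

### A.2 Further Results Proved in This Paper

The following lemma drives Section 4.1.2. Its integrand may oscillate at a scale proportional to the dimension. We control it with the complex Langevin equation of Parisi (1983). Interpolating along its semigroup is the idea behind the formal justification of that method (Aarts, Seiler, & Stamatescu, 2010). Here contraction makes the argument rigorous, uniformly in the dimension.

**Lemma 4 (No zeros).** *Let $\delta=10^{-3}$. There is an absolute constant $A_0$ with the following property. Let $\rho\ge A_0\sqrt j$, and let $V$ be entire on $\mathbb C^j$ with $|V|\le\delta\rho^2$ on $\{|z|\le8\rho\}$. Then*
$$\int_\Omega e^V\,d\gamma\ne0,\qquad\Omega=\{x\in\mathbb R^j:|x|\le\rho\}.$$

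*Proof.* Put $I(s)=\int_\Omega e^{sV}d\gamma$. We show that
$$|I'(s)|\le\delta\rho^2|I(s)|+e^{-\rho^2/50}\qquad(0\le s\le1).\tag{7}$$
Grönwall's inequality then gives $|I(1)|\ge e^{-\delta\rho^2}\gamma(\Omega)-e^{-\rho^2/50}>0$.

*The flow.* On $\{|z|\le6\rho\}$, Cauchy's estimates give $|\nabla V|\le\delta\rho$ and $\|\nabla^2V\|\le\delta$. Take a smooth $(1/\rho)$-Lipschitz cutoff $\chi:\mathbb C^j\to[0,1]$ that equals $1$ for $|z|\le4\rho$ and $0$ for $|z|\ge6\rho$. Then $v=s\chi\nabla V$ is $\frac12$-Lipschitz with $|v|\le\delta\rho$, and $\phi=\chi V$ is $\rho$-Lipschitz with $|\phi|\le\delta\rho^2$.

With $W$ a Brownian motion in $\mathbb R^j$, consider
$$d\zeta_t=(-\zeta_t+v(\zeta_t))\,dt+\sqrt2\,dW_t,\qquad\zeta_0=z\in\mathbb C^j.$$
Two solutions with the same noise approach each other at rate at least $1/2$. So the real differential of $z\mapsto\phi(\zeta_t)$ has norm at most $\rho e^{-t/2}$, and the same holds for $H_t(z)=\mathbb E\phi(\zeta_t)$. The drift is smooth with bounded derivatives, so $H_t$ is smooth and solves the backward equation
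$$\partial_tH_t=\Delta_xH_t+DH_t[-z+v].$$
Here $x=\operatorname{Re}z$, and $D$ is the real differential.

*Approximate holomorphy.* Let $M_t=\sqrt2\int_0^te^r\,dW_r$. Let $E_t$ be the event that $e^{-r}|M_r|\le\rho$ for all $r\le t$. For each integer $a\ge0$, Doob's inequality for $\exp(|M_r|^2/(4e^{2a+2}))$ bounds the probability of a violation on $[a,a+1]$ by $2^{j/2}e^{-\rho^2/(4e^2)}$. For large $A_0$ this gives
$$\Pr(E_t^c)\le(1+t)e^{-\rho^2/40}.$$
On $E_t$, variation of constants shows that every trajectory starting in $\{|z|<2\rho\}$ stays in $\{|z|<4\rho\}$ up to time $t$. There $v$ and $\phi$ are holomorphic, so the differential of $z\mapsto\phi(\zeta_t)$ is complex linear. Hence, for $x\in\Omega$ and with a bilinear dot product,
$$|DH_t[v]-v\cdot\nabla_xH_t|\le2|v|\,\rho e^{-t/2}\Pr(E_t^c)\le\rho^2(1+t)e^{-t/2-\rho^2/40}.$$

*Integration by parts.* Up to this error, $\partial_tH_t$ equals $\Delta_xH_t+(s\nabla V-x)\cdot\nabla_xH_t$ on $\Omega$. After multiplication by $e^{sV-|x|^2/2}$, this is the divergence of $e^{sV-|x|^2/2}\nabla_xH_t$. For large $A_0$, the Gaussian density integrates to at most $e^{-\rho^2/4}$ over $\partial\Omega$. Therefore
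$$\Big|\frac d{dt}\int_\Omega H_te^{sV}d\gamma\Big|\le2\rho^2(1+t)e^{-t/2}e^{(\delta-1/40)\rho^2}.$$
The right side has integral at most $e^{-\rho^2/50}$ over $t\ge0$. At $t=0$, the integral on the left is $I'(s)$. As $t\to\infty$, $H_t-H_t(0)$ tends to zero uniformly on $\Omega$, while $|H_t(0)|\le\delta\rho^2$. This proves (7). ∎

The last lemma serves only the second bound of Theorem 3. Its exponent was announced by Aaronson and Ambainis (2018), whose proof had a gap (Aaronson et al., 2021). Bravyi et al. (2021) proved it for quantum amplitudes by adaptive importance sampling. We need it for all bounded polynomials, so we include a proof along those lines.

**Lemma 5 (Unbiased random trees).** *Let $\varphi\in\mathcal E_d$ with $\|\varphi\|_\infty\le1$, and let $1\le j\le m$. There is a random tree $f$ of depth at most $d^3j$ such that $\mathbb Ef(x)=\varphi(x)$ and $\operatorname{Var}f(x)\le C_d\,m^{d-1}/j^d$ for every $x$.*

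*Proof.* Put $v=m^{d-1}/j^d$, and append a constant coordinate $x_0=1$. Interpolation of $t\mapsto\varphi(tx)$ bounds the homogeneous parts of $\varphi$ by $O_d(1)$. Homogenization and polarization then give $\varphi(x)=T(x,\dots,x)$, where $T$ is symmetric, $d$-linear, and $O_d(1)$ on sign vectors.

Let $T_s$ be the order-$s$ tensor obtained by filling $d-s$ slots with $x$. For positive weights $w$, define
$$\|Y\|_w^2=\sum_{i_1,\dots,i_s}\frac{Y_{i_1\dots i_s}^2}{w_{i_1}\cdots w_{i_s}}.$$
This norm decreases as $w$ grows. Call a nonnegative vector with sum $j$ a *budget*.

*A good budget exists.* For $s\ge1$, let $\ell_i$ be the Euclidean norm of the $i$-th slice of $T_s$. Lemma 2 gives $\sum_i\ell_i=O_d(1)$. Spread half of a budget $w^*$ uniformly and half in proportion to $\ell$. Then $\|T_s\|_{w^*}^2=O_d(m^{s-1}/j^s)=O_d(v)$. For $s<d$ this budget depends on $x$.

*Sampling.* Suppose that $w$ has integer sum $M$. Query $M$ independent indices drawn in proportion to $w$. Let $\tilde x$ be the sum, over the drawn indices $i$, of $x_i/w_i$ times the $i$-th unit vector. It has mean $x$ and covariance at most $\operatorname{diag}(1/w_i)$.

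Filling $d-s$ slots of $T$ with independent copies of $\tilde x$ gives an unbiased estimate $\hat T_s$ of $T_s$. Expanding in the centered copies produces orthogonal terms, so
$$\mathbb E\|\hat T_s-T_s\|_w^2\le\sum_{t>s}\binom{d-s}{t-s}\|T_t\|_w^2.\tag{8}$$

*Learning the weights.* Start with a good budget $w$ for the known tensor $T_d$. For $s=d-1,\dots,1$, compute $\hat T_s$ with the current $w$. Choose a budget $w'$ that minimizes $\|\hat T_s\|_{w+w'}$, and replace $w$ by $w+w'$. Comparison with $w^*$ gives
$$\|T_s\|_{w+w'}\le\|T_s\|_{w^*}+2\|\hat T_s-T_s\|_w .$$
By (8) and induction, the final weights satisfy $\mathbb E\|T_s\|_w^2=O_d(v)$ for all $s\ge1$.

Output a fresh $\hat T_0$. It is unbiased, and (8) bounds its variance by $O_d(v)$. The number of queries is at most $\sum_{a=1}^da^2j\le d^3j$, and fixing the random seed gives a tree. ∎
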